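\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bPsi}{{\boldsymbol{\Psi}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bmean}{\mathbf{m}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
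\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{One Level Beyond the Inestimable Dimension: Sharp Quantization Requirements for Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Blum, Kaplan and Lu showed that a $D$-dimensional parameter cannot be identified from quantized data if $D$ exceeds the inestimable dimension for quantized data (IDQD), the total number of quantization levels minus the number of sensors. We ask whether this bound can be attained by choosing the quantizers well, and answer the question for exponential families. An IDQD of $D+1$ always suffices for global identifiability and an everywhere nonsingular Fisher information matrix, however the levels are shared among the sensors. For every $D\ge2$ the extra level is necessary in general. For a Baire-generic exponential family on $\Z^D$, every system with IDQD $D$ is nonidentifiable and has a singular Fisher information matrix somewhere. For $D\ge3$ the same holds for a generic family with a smooth positive density, and dithering does not help. On the other hand, the bound is attained for families on finite alphabets, for Gaussian vectors with unknown mean and covariance and, with dithering, whenever the convex support contains no line.
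\end{abstract}

\begin{IEEEkeywords}
Quantization, exponential family, identifiability, Fisher information matrix, inestimable dimension for quantized data.
\end{IEEEkeywords}

\section{Introduction}

Sensors that report to a fusion center over digital links must reduce each observation to one of a few symbols. Before the accuracy of such a system is optimized, one has to know how many symbols are needed for the parameter to be recoverable at all. Zhang, Blum, Kaplan and Lu \cite{ZBKL} studied this through two criteria, which we combine in one definition.

\begin{definition}[Faithful System]
A quantized estimation system is \emph{faithful} on a set of parameters if distinct points of the set give distinct distributions of the quantized data, and the Fisher information matrix (FIM) is nonsingular at every point of the set.
\end{definition}

Suppose that there are $N$ independent sensors and that the $j$-th has $R_j$ possible outputs. The inestimable dimension for quantized data (IDQD) of \cite{ZBKL} is
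\begin{equation}
\lambda=\sum_{j=1}^N (R_j-1).
\end{equation}
Both criteria fail if the parameter dimension $D$ exceeds $\lambda$ \cite[Thms.~1 and 2]{ZBKL}. The authors therefore recommend designing systems with $\lambda\ge D$, and caution that a given system which obeys this rule may still fail.

This leaves a question for the designer. \emph{If the quantization regions may be chosen freely, is $\lambda=D$ enough, and if not, how much more is needed?} Both examples in \cite{ZBKL} are exponential families, and in this class one might expect $\lambda=D$ to be enough, since the means of the $D$ sufficient statistics determine the parameter. We show that this expectation is wrong, by exactly one level.

\subsection{Summary of Results}

\begin{enumerate}
\item Every $D$-parameter exponential family has a faithful system for every allocation of levels with $\lambda\ge D+1$ (Theorem~\ref{thm:upper}). Thus one quantizer with $D+2$ levels suffices, and so do $D+1$ one-bit sensors.

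\item Our main result is that $D+1$ cannot be lowered for any $D\ge2$ (Theorem~\ref{thm:lower}). For a generic family on $\Z^D$, every system with $\lambda=D$ violates both criteria. For $D\ge3$ this extends to smooth positive densities and to dithered quantizers.

\item In these families, a system with $\lambda=D$ can be faithful on a large parameter ball only if its FIM at the center is nearly singular (Proposition~\ref{prop:ball}).

\item We construct faithful systems with $\lambda=D$ for several standard classes (Theorem~\ref{thm:attain}). In particular, the mean and covariance of a $K$-dimensional Gaussian vector require exactly $(K+1)(K+2)/2$ levels at a single sensor.
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{ZBKL}, which gives necessary conditions only. The general sufficient conditions known to us ask for $2D+1$ generic measurements of an analytic model. This count appears in Sontag's theorem on identification experiments \cite{Sontag}, in the finite witness theorem of Amir \emph{et al.} \cite{Amir}, and in recent work on inverse problems \cite{Alberti}. Here the measurements are designed, they must be probabilities of events, and we determine the exact worst-case count for exponential families.

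Other results concern particular models. It is well known that two thresholds determine the mean and variance of a scalar Gaussian, see for instance \cite{RG}. Following Fotakis \emph{et al.} \cite{Fotakis}, Kalavasis \emph{et al.} \cite{Kalavasis} characterized the convex partitions that identify a Gaussian mean when the covariance is known. Qiu and Xie \cite{QiuXie} found the least number of thresholds for a Poisson signal model in which crossing times are recorded. We know of no earlier example of an exponential family for which the bound of \cite{ZBKL} cannot be attained.

Several of our tools are classical. Theorem~\ref{thm:upper} is a short combination of the sign-change argument from total positivity \cite{Karlin} with well-separated sets, as used in \cite{BHJ}. Removing a dither by splitting a nonatomic measure goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Our lower bound is related in spirit to the theorem of Goodman, Pollack and Sturmfels \cite{GPS} that prescribed orientations can force a point configuration to contain simplices of very different volumes. We do not use their result, because only a few of the orientations are constrained in our problem.

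\subsection{Notation and Organization}

Vectors and matrices are set in bold. The closed ball of radius $\rho$ about the origin is $B_\rho$. For a tuple $S=(\bs_0,\dots,\bs_D)$ of points of $\R^D$ we write
\begin{equation}
[S]=\det\begin{pmatrix}1&\cdots&1\\ \bs_0&\cdots&\bs_D\end{pmatrix},
\end{equation}
so that $[S]/D!$ is the signed volume of the simplex spanned by $S$. Maps act on tuples entry by entry. A set is \emph{residual} if it contains a countable intersection of dense open sets.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:upper} and \ref{sec:lower} treat the sufficiency and the necessity of the extra level. Section~\ref{sec:attain} gives assumptions under which it can be saved, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{System Model and Required IDQD}\label{sec:model}

The following assumption is in force throughout.

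\begin{assumption}
The observations $\bx_1,\dots,\bx_N$ are independent. Each has density
\begin{equation}
p_\bth(\bx)=e^{\bth^T\bT(\bx)}/Z(\bth)
\end{equation}
with respect to a probability measure $\nu$ on an arbitrary measurable space. The law $\mu$ of $\bT\in\R^D$ under $\nu$ is not concentrated on a hyperplane. The parameter space $\Theta$ is the interior of $\{\bth:Z(\bth)<\infty\}$ and is nonempty.
\end{assumption}

Every minimal exponential family has this form, with $\nu$ one of its members. We call $\mu$ the \emph{carrier}. The closed convex hull $\cK$ of its support is the \emph{convex support}. We use the following standard facts \cite{Brown}. The set $\Theta$ is convex, and expectations may be differentiated under the integral sign. The mean map $\bmean(\bth)=\E_\bth\bT$ has the positive definite Jacobian $\Cov_\bth(\bT)$. If $\Theta=\R^D$, it is a diffeomorphism onto the interior of $\cK$.

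Sensor $j$ sends the symbol $r\in\{1,\dots,R_j\}$ with probability $h_{jr}(\bx_j)$, independently of the other sensors. Unless stated otherwise, $h_{jr}$ is the indicator of a measurable quantization region, which may be empty. If values in $[0,1]$ are allowed, the system is called \emph{dithered}. A superquantizer in the sense of \cite{ZBKL} is a particular quantizer with $R_j=\prod_l R_{jl}$ outputs, so our negative results cover it. Our constructions use one vector quantizer per sensor.

Put $q_{jr}(\bth)=\E_\bth h_{jr}$. Stack the $\lambda$ functions $h_{jr}$ with $r<R_j$ into a vector $\bh$, and let
\begin{equation}
\bPsi(\bth)=\E_\bth\bh,\qquad \bPsi'(\bth)=\Cov_\bth(\bh,\bT).
\end{equation}
The law of the quantized data determines $\bPsi(\bth)$ and is determined by it. Hence identifiability means that $\bPsi$ is injective \cite[Lemma~1]{ZBKL}. Omitting symbols of probability zero, the FIM is
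\begin{equation}
\bJ(\bth)=\sum_{j,r}\frac{\nabla q_{jr}(\bth)\,\nabla q_{jr}(\bth)^T}{q_{jr}(\bth)} .
\end{equation}
It is nonsingular exactly when $\bPsi'(\bth)$ has rank $D$.

\begin{definition}[Required IDQD]
The required IDQD $\lambda^\star$ of a family is the least IDQD of an undithered system that is faithful on $\Theta$.
\end{definition}

The theorems of \cite{ZBKL} give $\lambda^\star\ge D$.

For constructions it is enough to consider one sensor. Given a faithful $R$-level quantizer and any allocation with $\lambda\ge R-1$, distribute the first $R-1$ symbols among the sensors, at most $R_j-1$ to sensor $j$, and let each sensor use its last symbol for all other outcomes. The new $\bPsi$ contains every coordinate of the old one, so the new system is faithful.

\section{Sufficiency of One Extra Level}\label{sec:upper}

In an exponential family, the difference of two densities has the sign of an affine function of $\bT$, and so does every directional derivative of a density. The two criteria can therefore be tested together. Let $u_\bth(\bt)=\bth^T\bt-\ln Z(\bth)$, and let $\mathcal G$ be the set of positive functions
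\begin{equation}\label{eq:g}
g(\bt)=\int_0^1 e^{s u_\bth(\bt)+(1-s)u_{\bth'}(\bt)}\,ds,\qquad \bth,\bth'\in\Theta .
\end{equation}

\begin{lemma}\label{lem:sign}
If a system, dithered or not, is not faithful on $\Theta$, then there are $g\in\mathcal G$ and a nonzero affine function $\ell$ such that
\begin{equation}\label{eq:sign}
\int h_{jr}\,\ell(\bT)\,g(\bT)\,d\nu=0\quad\text{for all } j,r .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every allocation of levels with $\lambda\ge D+1$, there are quantization regions for which the system is faithful on $\Theta$. Hence $\lambda^\star\in\{D,D+1\}$.
\end{theorem}

\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:upper}.
\end{IEEEproof}

The regions are the preimages under $\bT$ of $D+1$ small balls in general position. No continuity of the observations is needed.

\section{Necessity of the Extra Level}\label{sec:lower}

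\subsection{Generic Carriers}

In this section $\bT(\bx)=\bx$, so the family consists of the exponential tilts of $\mu$. Let $\cM$ be the set of nonzero Borel measures on $\R^D$ for which all the norms
\begin{equation}
\|\mu\|_k=\int e^{k|\bt|}\,d|\mu|(\bt),\qquad k=1,2,\dots,
\end{equation}
are finite, with the topology defined by these norms. For such carriers $\Theta=\R^D$.

Let $\mathcal L_D\subset\cM$ consist of the probability measures on $\Z^D$. Let $\mathcal C_D\subset\cM$ consist of the probability measures with a $C^\infty$ density, where convergence also includes locally uniform convergence of the densities and all their derivatives. Both are closed subsets of Fr\'echet spaces, so their residual subsets are dense by Baire's theorem.

\begin{theorem}\label{thm:lower}
The space $\mathcal L_D$ for $D\ge2$, and the space $\mathcal C_D$ for $D\ge3$, contain a residual set of everywhere positive carriers with the following property. For every system with $\lambda\le D$,
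\begin{enumerate}
\item some two distinct parameter points give the same distribution of the quantized data, and
\item the FIM is singular at some parameter point.
\end{enumerate}
For $D\ge3$ this includes all dithered systems. In particular, $\lambda^\star=D+1$ for these carriers.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The obstruction differs from that of \cite{ZBKL}, since $\bPsi$ now maps between spaces of equal dimension. If either criterion holds, then $\det\bPsi'$ cannot take both signs. We place very small masses at the vertices of a sequence of nested simplices. In the tilted distributions, various $(D+1)$-tuples of these vertices dominate in turn, and $\bh$ must respect the orientation of each such tuple. For $D\ge3$ the simplices can be arranged so that the volumes of their images under $\bh$ must quadruple every three steps. This is impossible, because $\bh$ takes values in the unit cube.

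\subsection{Remarks on the Families That Need the Extra Level}

Any $D$ bounded statistics can be rescaled into a system of $D$ dithered one-bit sensors. Thus for $D\ge3$, a generic family is not identified by the means of any $D$ bounded statistics, although it is identified by the means of the $D$ coordinates of $\bx$.

The value of $\lambda^\star$ is sensitive to the tails of the carrier. For $\mathcal N(\bth,\mathbf I)$, the $D$ one-bit sensors that report the signs of the different coordinates form a faithful system. Yet for $D\ge3$, every neighborhood of the standard Gaussian in $\mathcal C_D$ contains carriers with $\lambda^\star=D+1$.

Although the proof uses distant parameter points, the cost of insisting on $\lambda=D$ is also paid near the origin.

\begin{proposition}\label{prop:ball}
Let $\mu$ belong to the residual set constructed for Theorem~\ref{thm:lower}. Consider all systems with $\lambda=D$ that satisfy at least one of the two criteria on $B_\rho$, including dithered systems if $D\ge3$. Let $d(\rho)$ be the supremum of $\det\bJ(\mathbf 0)$ over these systems, or zero if there are none. Then $d(\rho)\to0$ as $\rho\to\infty$.
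\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:ball}.
\end{IEEEproof}

With one more level, Theorem~\ref{thm:upper} gives a single system that serves for all $\rho$.

\section{Attaining the IDQD under Additional Assumptions}\label{sec:attain}

Many familiar families have enough structure to avoid the obstruction.

\begin{theorem}\label{thm:attain}
For every allocation of levels with $\lambda=D$, there is a system that is faithful on $\Theta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $D=1$.
\item[(b)] $\bT$ takes finitely many values.
\item[(c)] The observation is a $K$-dimensional Gaussian vector with unknown mean and unknown positive definite covariance, so that $D=K(K+3)/2$.
\item[(d)] $\cK$ contains no line, and either dithering is allowed or $\mu$ has a Lebesgue density.
\end{enumerate}
Moreover, if $\nu$ is nonatomic, then for every such allocation and every compact $\Theta_0\subset\Theta$ there is a system that is faithful on $\Theta_0$.
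\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:attain}.
\end{IEEEproof}

Case (b) includes Ising and log-linear models. Case (c) extends the model of Example~1 in \cite{ZBKL} to every dimension, and all of its regions but one are products of intervals. With dithering, case (d) includes the gamma, Dirichlet and von Mises--Fisher families. The last statement shows that for continuous observations the obstruction cannot be seen on a fixed compact set, except in the quantitative form of Proposition~\ref{prop:ball}.

\section{Conclusion}\label{sec:conclusion}

Over all $D$-parameter exponential families, the largest required IDQD is $1$ for $D=1$ and $D+1$ for every $D\ge2$. The bound of \cite{ZBKL} is attained by many classical families, but a generic family in the sense of Theorem~\ref{thm:lower} needs one more level. For $D=2$ our examples are discrete and exclude only undithered quantizers. We do not know whether every two-parameter family has a faithful dithered system with $\lambda=2$, or whether Theorem~\ref{thm:lower} holds for $\mathcal C_2$.

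\appendices

\section{Proofs of Lemma \ref{lem:sign} and Theorem \ref{thm:upper}}\label{app:upper}

Suppose that $\bPsi(\bth)=\bPsi(\bth')$ with $\bth\ne\bth'$. With $\ell=u_\bth-u_{\bth'}$ and $g$ as in (\ref{eq:g}), we have $p_\bth-p_{\bth'}=\ell(\bT)g(\bT)$, which gives (\ref{eq:sign}).

Suppose instead that $\bPsi'(\bth)\be=\mathbf 0$ with $\be\ne\mathbf 0$. Take $\bth'=\bth$ in (\ref{eq:g}) and $\ell(\bt)=\be^T(\bt-\bmean(\bth))$. Then $\be^T\nabla p_\bth=\ell(\bT)g(\bT)$, and (\ref{eq:sign}) follows again. This proves the lemma.

For the theorem, choose affinely independent points $\bs_0,\dots,\bs_D$ in the support of $\mu$. By continuity of the determinant, they have disjoint open balls $C_0,\dots,C_D$ around them such that no hyperplane meets all the balls. Use the $D+1$ regions $\{\bT\in C_i\}$ and the complement of their union.

A nonzero affine function $\ell$ has no zero in at least one ball $C_i$, so it has a strict constant sign there. Since $\mu(C_i)>0$ and $g>0$, the integral (\ref{eq:sign}) over that region is nonzero. This $(D+2)$-level quantizer is therefore faithful, and its symbols can be distributed as in Section~\ref{sec:model}.

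\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The Jacobian and Forced Properties}

For $D\ge3$, let $\cH$ be the set of Borel maps $\bh:\R^D\to[0,1]^D$. For $D=2$, let it be the set of Borel maps $\bh:\R^2\to\{0,1\}^2$. Every system in the theorem gives a member of $\cH$, after padding with zeros if $\lambda<D$.

For $\mu\in\cM$ write $\Delta_\mu(\bth;\bh)=\det\bPsi'(\bth)$. A Schur complement and Andr\'eief's identity, the integral form of the Cauchy--Binet formula, give
\begin{align}
&Z(\bth)^{D+1}\Delta_\mu(\bth;\bh)\notag\\
&\quad=\det\int\begin{pmatrix}1\\ \bh(\bt)\end{pmatrix}\begin{pmatrix}1\\ \bt\end{pmatrix}^{T}e^{\bth^T\bt}\,d\mu(\bt)\label{eq:J1}\\
&\quad=\frac1{(D+1)!}\int [S]\,[\bh(S)]\prod_{i=0}^D e^{\bth^T\bs_i}\,d\mu(\bs_i).\label{eq:J2}
\end{align}
By (\ref{eq:J1}), for each fixed $\rho$,
\begin{equation}\label{eq:cont}
\lim_{\mu'\to\mu}\ \sup_{\bh\in\cH,\ \bth\in B_\rho}|\Delta_{\mu'}(\bth;\bh)-\Delta_\mu(\bth;\bh)|=0 .
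\end{equation}

\begin{definition}[Forced Property]
The measure $\mu$ \emph{forces} a property of $\bh$ if there are $\rho\ge1$ and $\eta>0$ such that the property holds for every $\bh\in\cH$ with $\Delta_\mu(\cdot\,;\bh)\ge-\eta$ on $B_\rho$.
\end{definition}

Finitely many forced properties are forced together. By (\ref{eq:cont}), a property forced by $\mu$ is forced by all measures in a neighborhood of $\mu$. Define
\begin{align}
\Lambda_\mu(\bh)&=\int_{B_1}\Delta_\mu(\bth;\bh)\,d\bth,\\
\kappa(\mu)&=\inf\{a:\ \mu\text{ forces }\Lambda_\mu(\bh)\le a\}.
\end{align}
Constant maps $\bh$ show that $\kappa\ge0$. Multiplying $\mu$ by a positive constant does not change $\kappa$. By (\ref{eq:cont}) and the stability of forcing, $\kappa$ is upper semicontinuous.

\begin{lemma}\label{lem:reduce}
If $\kappa(\mu)=0$, then for every $\bh\in\cH$ the map $\bPsi$ is not injective, and $\bPsi'$ is singular somewhere.
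\end{lemma}

\begin{IEEEproof}
A continuous injection of a connected open subset of $\R^D$ into $\R^D$ is an open map, and it has the same local degree at every point \cite{OR}. So if $\bPsi$ is injective, its Jacobian determinant does not take both signs. By Sard's theorem it does not vanish identically on $B_1$. Both conclusions also hold if $\bPsi'$ is nowhere singular.

Replacing $h_1$ by $1-h_1$ reverses the sign of $\Delta_\mu$. In either case we thus obtain $\bh\in\cH$ with $\Delta_\mu\ge0$ everywhere and $\Lambda_\mu(\bh)>0$. Such an $\bh$ has every forced property, so $\kappa(\mu)\ge\Lambda_\mu(\bh)>0$.
\end{IEEEproof}

It remains to show that $\kappa$ is small on a dense set.

\subsection{Two Forced Inequalities}

\begin{lemma}\label{lem:volume}
Let $V=(\bv_0,\dots,\bv_D)$ with $[V]>0$. Suppose that $\mu$ has an atom at each $\bv_i$ and that its remaining mass lies in a compact subset $E$ of the interior of the simplex $V$. Then for every $\varepsilon>0$, $\mu$ forces
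\begin{equation}
\Lambda_\mu(\bh)\le[\bh(V)]/D!+\varepsilon .
\end{equation}
\end{lemma}

\begin{IEEEproof}
All estimates below are uniform in $\bh$. There is $c>0$ with $\bth^T\bt\le\max_i\bth^T\bv_i-c|\bth|$ for all $\bt\in E$. Hence $E$ has probability $O(e^{-c|\bth|})$ under the parameter $\bth$.

Let $\ba$ be the affine map that agrees with $\bh$ on $V$. The map $\bPsi-\ba\circ\bmean=\E_\bth(\bh-\ba)$ and its Jacobian $\Cov_\bth(\bh-\ba,\bT)$ are then $O(e^{-c|\bth|})$. Both $\bPsi$ and $\ba\circ\bmean$ are bounded and have bounded Jacobians. Apply Stokes' formula
\[
\int_{B_\rho}\det \mathbf F'=\int_{\partial B_\rho}F_1\,dF_2\wedge\dots\wedge dF_D
\]
to these two maps and subtract. This gives
\[
\int_{B_\rho}\Delta_\mu=\frac{[\bh(V)]}{[V]}\vol(\bmean(B_\rho))+O(\rho^{D-1}e^{-c\rho}).
\]
Since $\bmean$ is a diffeomorphism onto the open simplex, the right side tends to $[\bh(V)]/D!$. Fix $\rho\ge1$ for which the error is below $\varepsilon/2$, and take $\eta=\varepsilon/(2\vol B_\rho)$. If $\Delta_\mu\ge-\eta$ on $B_\rho$, then $\Lambda_\mu(\bh)\le\int_{B_\rho}\Delta_\mu+\varepsilon/2$, which proves the lemma.
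\end{IEEEproof}

\begin{lemma}\label{lem:dominant}
Let $\mu$ be concentrated on a compact set $X$, and let $S$ be an affinely independent $(D+1)$-tuple of atoms of $\mu$. Let $\ell$ be affine, $\gamma>0$ and $\cH'\subset\cH$. Suppose that
\begin{equation}\label{eq:gap}
\sum_{i}\ell(\bs_i')\le\sum_i\ell(\bs_i)-\gamma
\end{equation}
whenever $\bh\in\cH'$, $S'\in X^{D+1}$, $[\bh(S')]\neq0$ and $S'$ is not a rearrangement of $S$. Then for every $\delta>0$, $\mu$ forces the implication
\[
\bh\in\cH'\ \Longrightarrow\ [S][\bh(S)]\ge-\delta .
\]
\end{lemma}

\begin{IEEEproof}
Put $\bth=\tau\nabla\ell$ in (\ref{eq:J2}). Uniformly in $\bh\in\cH'$, as $\tau\to\infty$,
\[
\Delta_\mu(\bth;\bh)=c_\tau\bigl([S][\bh(S)]+O(e^{-\tau\gamma})\bigr),
\]
where $c_\tau=Z(\bth)^{-D-1}\prod_i\mu(\{\bs_i\})e^{\bth^T\bs_i}$ is positive and independent of $\bh$. Fix $\tau$ so that the error term is at most $\delta/2$. Then take $\rho\ge|\bth|$ and $\eta=c_\tau\delta/2$.
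\end{IEEEproof}

\subsection{Nested Simplices}

Start from a compact set $E$ in the interior of a simplex $V^0$ with $[V^0]>0$. A \emph{move} replaces one vertex $\bv_i$ of the current simplex by
\begin{equation}\label{eq:move}
\bv_i'=\bv_i+\sum_{j\ne i}\alpha_j(\bv_i-\bv_j),\qquad \alpha_j>0 .
\end{equation}
The new simplex is positively oriented. It contains the old one and has $\bv_i$ in its interior.

A sequence of moves gives a \emph{chain} $V^0,\dots,V^n$. Let $X_k$ consist of $E$ and all vertices of $V^0,\dots,V^k$. Removing the vertices of $V^k$ from $X_k$ leaves a compact subset $E_k$ of the interior of $V^k$.

An affinely independent $(D+1)$-tuple $S$ of vertices in $X_k$ is \emph{exposed at step $k$} if some affine function is positive on $S$ and negative on the rest of $X_k$. We call $\bh$ \emph{admissible} if $[S][\bh(S)]\ge0$ for every tuple exposed at any of the steps $1,\dots,n$.

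\begin{lemma}\label{lem:move}
Let $\bh$ be admissible, and let the move (\ref{eq:move}) take $V=V^k$ to $V'=V^{k+1}$. If $[\bh(V)]>0$, then
\begin{equation}\label{eq:hmove}
\bh(\bv_i')=\bh(\bv_i)+\sum_{j\ne i}\beta_j\bigl(\bh(\bv_i)-\bh(\bv_j)\bigr)
\end{equation}
with all $\beta_j\ge0$, and $[\bh(V')]=(1+\sum_j\beta_j)[\bh(V)]$.
\end{lemma}

\begin{IEEEproof}
Since $\bh(V)$ is affinely independent, (\ref{eq:hmove}) holds for unique real $\beta_j$. The formula for $[\bh(V')]$ follows by multilinearity.

Fix $j\ne i$, and let $S$ be $V$ with $\bv_j$ replaced by $\bv_i'$. Then
\[
[S]=-\alpha_j[V],\qquad [\bh(S)]=-\beta_j[\bh(V)].
\]
Let $b_j$ be the $j$-th barycentric coordinate of $V$. It equals $1$ at $\bv_j$, is bounded below by a positive number on $E_k$, and is nonpositive on $S$. For small $c>0$, the function $c-b_j$ therefore exposes $S$ at step $k+1$. Admissibility gives $\beta_j\ge0$.
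\end{IEEEproof}

\begin{lemma}\label{lem:four}
Let $D\ge3$. Any chain ending in $V$ can be extended by three moves with rational coefficients, ending in a simplex $V^+$, so that every admissible $\bh$ with $[\bh(V)]>0$ satisfies $[\bh(V^+)]\ge4[\bh(V)]$.
\end{lemma}

\begin{IEEEproof}
Write $V=V^k$. Define an affine function by $\ell(\bv_0)=-c$, $\ell(\bv_3)=2$, and $\ell(\bv_j)=1$ for all other $j$. Here $c$ is a positive integer so large that $\ell<0$ on $E_k$. Consider
\begin{align*}
\bv_1'&=\bv_1+2(\bv_1-\bv_0)+(2c+4)(\bv_1-\bv_3),\\
\bv_2'&=\bv_2+2(\bv_2-\bv_1')+(2c+6)(\bv_2-\bv_3),\\
\bv_0'&=\bv_0+(\bv_0-\bv_2').
\end{align*}
At these three points, $\ell$ takes the values $-1$, $-2c-1$ and $1$. The barycentric coordinate $b_0$ of $V$ takes the values $-2$, $4$ and $-2$. Hence $\ell$ exposes
\[
S=(\bv_0',\bv_1,\dots,\bv_D)
\]
after the third move, and $[S]=-2[V]<0$. Some coefficients $\alpha_j$ in these moves are zero. Replace them by a small positive rational number. The moves then have the form (\ref{eq:move}), and $S$ remains exposed with $[S]<0$.

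Let $\bh$ be admissible with $[\bh(V)]>0$. Lemma~\ref{lem:move} applies to the three moves in turn. Let $\sigma_1,\sigma_2,\sigma_3\ge0$ be the corresponding sums $\sum_j\beta_j$. Let $b$ be the barycentric coordinate of the simplex $\bh(V)$ that belongs to $\bh(\bv_0)$. By (\ref{eq:hmove}),
\[
-\sigma_1\le b(\bh(\bv_1'))\le0,\qquad b(\bh(\bv_2'))\le\sigma_1\sigma_2 .
\]

Suppose that $\sigma_1\sigma_2\le1$. Before the third move we then have $b\le1$ at the images of all current vertices, so (\ref{eq:hmove}) gives $b(\bh(\bv_0'))\ge1$. Thus
\[
[\bh(S)]=b(\bh(\bv_0'))\,[\bh(V)]>0,
\]
which contradicts admissibility. Therefore $\sigma_1\sigma_2>1$, and
\[
\frac{[\bh(V^+)]}{[\bh(V)]}\ge(1+\sigma_1)(1+\sigma_2)\ge4\sqrt{\sigma_1\sigma_2}>4 .
\]
This proves the lemma.
\end{IEEEproof}

That construction uses four vertices. In the plane we use instead the fact that $[\bh(S)]\in\{0,\pm1\}$ for every $\bh\in\cH$.

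\begin{lemma}\label{lem:plane}
Let $D=2$. From any $E$ and $V^0$ there is a chain of six moves with rational coefficients, together with a triple $S^*$ of its vertices and a set $\cH'\subset\cH$, such that:
\begin{enumerate}
\item every admissible $\bh\in\cH$ with $[\bh(V^0)]>0$ lies in $\cH'$;
\item $[S^*]<0$, and $[\bh(S^*)]=[\bh(V^0)]$ for $\bh\in\cH'$;
\item condition (\ref{eq:gap}) holds for $S^*$, $X_6$ and $\cH'$, with suitable $\ell$ and $\gamma$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose affine coordinates in which $V^0=(\ba_0,\bb_0,\bc_0)$ with
\[
\ba_0=(-1,-1),\quad \bb_0=(-2,-3),\quad \bc_0=(0,0).
\]
This triple has determinant $1$, so the coordinates preserve orientation. Let $\ell$ be the second coordinate, and put
\begin{align*}
\ba_1&=\ba_0+(\ba_0-\bb_0)=(0,1),\\
\bc_1&=\bc_0+8(\bc_0-\ba_1)=(0,-8),\\
\bb_1&=\bb_0+(\bb_0-\bc_1)=(-4,2),\\
\ba_2&=\ba_1+(\ba_1-\bb_1)=(4,0),\\
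\bc_2&=\bc_1+3(\bc_1-\ba_2)=(-12,-32),\\
\bb_2&=\bb_1+(\bb_1-\bc_2)=(4,36).
\end{align*}
In the three classes $\{\ba_i\}$, $\{\bb_i\}$ and $\{\bc_i\}$, the unique maximizers of $\ell$ form the triple $S^*=(\ba_1,\bb_2,\bc_0)$. Its determinant is $-4$. Moreover $\ell\ge0$ on $S^*$ and $\max_E\ell<0$. Replace the zero coefficients in the moves by a small positive rational number. Since $\bc_0$ does not change, the maximizers and all these signs are preserved.

Let $\cH'$ consist of the maps that are constant on each class. Statement 2 is then clear. If $\bh$ is admissible and $[\bh(V^0)]>0$, then $[\bh(V^0)]=1$, which is the largest possible value. All $\beta_j$ in Lemma~\ref{lem:move} must therefore vanish at every move, and statement 1 follows.

Finally, let $\bh\in\cH'$ and $[\bh(S')]\ne0$. Then $S'$ has at most one point in each class, and its other points lie in $E$. Match these other points with the missing classes. Each point of $S'$ either is the maximizer of its class or has a value of $\ell$ that is smaller by at least a fixed $\gamma>0$. This gives statement 3.
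\end{IEEEproof}

\subsection{Adding Small Atoms}

\begin{lemma}\label{lem:atoms}
Let $\mu_*\in\cM$ be supported in $B_r$, let $\mathcal U$ be an open neighborhood of $\mu_*$, and let $\varepsilon>0$. By adding to $\mu_*$ finitely many atoms in $\Z^D\setminus B_r$, one can obtain $\mu\in\mathcal U$ with $\kappa(\mu)\le3\varepsilon$.
\end{lemma}

\begin{IEEEproof}
We choose first the locations, then a tolerance $\delta$, and then the weights.

\emph{Locations.} Take $E=B_r$ and a simplex $V^0$ around it with rational vertices. For $D=2$ use the chain of Lemma~\ref{lem:plane}. For $D\ge3$ apply Lemma~\ref{lem:four} $M$ times, where $4^{-M}<\varepsilon$. A simplex in the unit cube has volume at most one, so in this case
\begin{equation}\label{eq:small}
[\bh(V^0)]/D!<\varepsilon
\end{equation}
for every admissible $\bh\in\cH$. Dilate $E$ and the chain by a common denominator of the coordinates of the vertices. This preserves all the properties above. The vertices now lie in $\Z^D\setminus B_r$, and $E$ still contains $B_r$. Let $\bt_1,\dots,\bt_n$ be the vertices created by the moves.

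\emph{Tolerance.} For $k=1,\dots,n$, let $P_k$ be the property that $[S][\bh(S)]\ge-\delta$ for all $S$ exposed at step $k$.

For $D\ge3$, consider the assignments of values in $[0,1]^D$ to the finitely many vertices that violate (\ref{eq:small}). They form a compact set, on which the minimum of $[S][\bh(S)]$ over all exposed tuples is continuous and negative. For small $\delta>0$, the properties $P_1,\dots,P_n$ therefore imply (\ref{eq:small}).

For $D=2$ take $\delta=1/2$. All determinants are integers, so $P_1,\dots,P_n$ imply admissibility.

\emph{Weights.} Obtain $\mu_0\in\mathcal U$ by adding small atoms to $\mu_*$ at the vertices of $V^0$. By Lemma~\ref{lem:volume}, $\mu_0$ forces
\[
P_0:\quad\Lambda_{\mu_0}(\bh)\le[\bh(V^0)]/D!+\varepsilon .
\]
Suppose that $\mu_{k-1}\in\mathcal U$ forces $P_0,\dots,P_{k-1}$ and satisfies $\sup_{\cH}|\Lambda_{\mu_{k-1}}-\Lambda_{\mu_0}|<\varepsilon$. These conditions are open. They remain true for the measure $\mu_k$ obtained by adding a sufficiently small atom at $\bt_k$.

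The measure $\mu_k$ also forces $P_k$. Indeed, let $\ell$ expose $S$ at step $k$. A tuple $S'$ in $X_k$ with $[\bh(S')]\ne0$ has distinct entries. If it is not a rearrangement of $S$, it omits a point of $S$, and $\ell<0$ at its entries outside $S$. So Lemma~\ref{lem:dominant} applies with $\cH'=\cH$ and $\gamma=\min_i\ell(\bs_i)$.

Hence $\mu=\mu_n$ forces $P_0,\dots,P_n$. For $D\ge3$ it therefore forces (\ref{eq:small}). For $D=2$ it forces admissibility. By Lemma~\ref{lem:dominant}, statement 3 of Lemma~\ref{lem:plane} and integrality, it also forces $[S^*][\bh(S^*)]\ge0$ for $\bh\in\cH'$. Statements 1 and 2 then exclude $[\bh(V^0)]>0$, so (\ref{eq:small}) is forced here too. In both cases $\mu$ forces
\[
\Lambda_\mu(\bh)\le\Lambda_{\mu_0}(\bh)+\varepsilon\le[\bh(V^0)]/D!+2\varepsilon\le3\varepsilon ,
\]
as required.
\end{IEEEproof}

\subsection{Completion of the Proof}

For each $a>0$, the set $\{\kappa<a\}$ is open in $\mathcal L_D$ and in $\mathcal C_D$ by upper semicontinuity. Cutting off and renormalizing shows that compactly supported carriers are dense in both spaces. Lemma~\ref{lem:atoms}, followed by renormalization, now shows that $\{\kappa<a\}$ is dense in $\mathcal L_D$.

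For $\mathcal C_D$ with $D\ge3$, apply Lemma~\ref{lem:atoms} to a compactly supported $\mu_*\in\mathcal C_D$. Let $\mu^\sigma$ be obtained from the resulting measure $\mu$ by replacing each atom with a smooth bump of the same mass and radius $\sigma$. Given $\bh\in\cH$, let $\bh^\sigma$ agree with $\bh$ except at the atoms, where it equals the average of $\bh$ under the corresponding bump. Then $\bh^\sigma\in\cH$, since $[0,1]^D$ is convex. As $\mu_*$ has no atoms, (\ref{eq:J1}) gives
\[
\lim_{\sigma\to0}\ \sup_{\bh\in\cH,\ \bth\in B_\rho}|\Delta_{\mu^\sigma}(\bth;\bh)-\Delta_\mu(\bth;\bh^\sigma)|=0
\]
for each $\rho$. It follows that $\limsup_{\sigma\to0}\kappa(\mu^\sigma)\le\kappa(\mu)\le3\varepsilon$.

For small $\sigma$, the measures $\mu^\sigma$ and $\mu_*$ agree on $B_r$, where $r$ may be taken as large as we wish. Also $\|\mu^\sigma-\mu_*\|_k\to\|\mu-\mu_*\|_k$ for each $k$. After renormalization, $\mu^\sigma$ can thus be placed in any given neighborhood of $\mu_*$ in $\mathcal C_D$. So $\{\kappa<a\}$ is dense there as well.

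In both spaces $\{\kappa=0\}$ is therefore residual. Positivity of the mass function or density on $B_k$ is an open dense condition for each $k$, so positivity everywhere is also residual. Lemma~\ref{lem:reduce} and Theorem~\ref{thm:upper} finish the proof.

\section{Proof of Proposition \ref{prop:ball}}\label{app:ball}

As in Lemma~\ref{lem:reduce}, the determinant $\Delta_\mu$ of each system under consideration does not take both signs on $B_\rho$. Since $\kappa(\mu)=0$, the integrals $\int_{B_1}|\Delta_\mu|$ tend to zero as $\rho\to\infty$, uniformly over these systems. By (\ref{eq:J1}), the functions $\Delta_\mu(\cdot\,;\bh)$ have a common Lipschitz constant on $B_1$. Hence $\Delta=\Delta_\mu(\mathbf 0;\bh)$ also tends to zero uniformly.

If some symbol has probability zero, then $\bJ(\mathbf 0)$ is singular. Otherwise let $Q=\prod_{j,r}q_{jr}(\mathbf 0)$. We have $\bJ=\bPsi'^T\boldsymbol\Sigma^{-1}\bPsi'$, where $\boldsymbol\Sigma$ is the block diagonal covariance matrix of the indicators of the symbols $r<R_j$. Its determinant is $Q$, so
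\[
\det\bJ(\mathbf 0)=\Delta^2/Q .
\]

H\"older's inequality gives $|\nabla q_{jr}(\mathbf 0)|\le Cq_{jr}(\mathbf 0)^{3/4}$, where $C^4=\E_{\mathbf 0}|\bT-\bmean(\mathbf 0)|^4$. The value of $|\Delta|$ does not depend on which symbol of each sensor is left out of $\bh$. Leave out the likeliest ones. The product of their probabilities is at least $\prod_jR_j^{-1}\ge2^{-D}$. Hadamard's inequality now gives $|\Delta|\le C^D(2^DQ)^{3/4}$. Consequently
\[
\det\bJ(\mathbf 0)\le 2^DC^{4D/3}|\Delta|^{2/3},
\]
which tends to zero uniformly.

\section{Proof of Theorem \ref{thm:attain}}\label{app:attain}

In each case it suffices to construct one quantizer with $D+1$ levels.

\subsection{One Parameter and Finite Alphabets}

In case (a), use the regions $\{T\le c\}$ and $\{T>c\}$, with $c$ chosen so that both have positive probability. A nonzero affine function has a strict constant sign on at least one of them. Lemma~\ref{lem:sign} shows that the quantizer is faithful.

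In case (b), $\cK$ is a polytope. Choose faces $F_0\subset\dots\subset F_D=\cK$ with $\dim F_i=i$, and let $F_{-1}=\emptyset$. Use the regions $\{\bT\in F_i\setminus F_{i-1}\}$. Each set $F_i\setminus F_{i-1}$ contains a vertex of $\cK$, so each region has positive probability.

Given a nonzero affine $\ell$, take the first $i$ for which $\ell$ does not vanish identically on $F_i$. Either $F_i$ is a point, or $\ell$ vanishes on its facet $F_{i-1}$. In both cases $\ell$ has a strict constant sign on $F_i\setminus F_{i-1}$, and Lemma~\ref{lem:sign} applies again.

\subsection{Gaussian Observations}

Let $\Phi$ be the standard normal distribution function. For $k=1,\dots,K$ and $\by=(x_1,\dots,x_{k-1})$,
\[
\Pr(x_k\le z\mid\by)=\Phi(a_k(\by,z)),
\]
where $a_k$ is an affine function on $\R^k$ that increases in $z$. The coefficients of $a_1,\dots,a_K$ are smooth global coordinates for the family.

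For $k=1$ use the regions $\{x_1\le0\}$ and $\{x_1\ge1\}$. For each $k\ge2$ choose affinely independent points $(\by_{ki},z_{ki})\in\R^k$, $i=0,\dots,k$. Arrange that the first coordinates of all these points, over all $k$, are distinct numbers in $(0,1)$. Take open cubes $Y_{ki}$ around the $\by_{ki}$, so small that their projections on the first axis are disjoint subsets of $(0,1)$, and that for each $k$ no hyperplane of $\R^k$ meets all the sets $Y_{ki}\times\{z_{ki}\}$. Use the regions $\{\by\in Y_{ki},\ x_k\le z_{ki}\}$. Their probabilities are
\begin{equation}\label{eq:gauss}
\int_{Y_{ki}}\Phi(a_k(\by,z_{ki}))\,f(\by)\,d\by ,
\end{equation}
where the density $f$ of $\by$ depends only on $a_1,\dots,a_{k-1}$. Altogether there are $\sum_k(k+1)=D$ disjoint regions. The last region is the complement of their union.

Given two distinct parameter points, let $k$ be the first index with $a_k\ne a_k'$. If $k=1$, the two functions differ at $0$ or at $1$, so one of the first two regions distinguishes the points. If $k\ge2$, the points have the same $f$, and $a_k-a_k'$ has a strict constant sign on some $Y_{ki}\times\{z_{ki}\}$. The corresponding probabilities (\ref{eq:gauss}) then differ.

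For a nonzero tangent vector $(\dot a_1,\dots,\dot a_K)$, take the first $k$ with $\dot a_k\ne0$. If $k=1$, one of the first two probabilities has a nonzero derivative. If $k\ge2$, the derivative of (\ref{eq:gauss}) is $\int_{Y_{ki}}\Phi'(a_k)\dot a_kf$, which is nonzero for some $i$ for the same reason as before. Thus the FIM is nonsingular.

\subsection{Convex Support without Lines}

The set $\cK$ is an intersection of half-spaces. Their normals span $\R^D$, since otherwise $\cK$ would contain a line. After an affine change of $\bT$ we may therefore assume that $\cK\subset[0,\infty)^D$. Put $t_0=1$ and $L(\bt)=\sum_{i=0}^Dt_i$. Send the symbol $i\in\{0,\dots,D\}$ with probability $h_i=t_i/L$.

Write a nonzero affine function as $\ell=\sum_{i=0}^Dc_it_i$, normalized by $|\bc|=1$. Then
\begin{equation}\label{eq:W}
\sum_ic_i\int h_i\,\ell g\,d\mu=\int\frac{\ell^2g}{L}\,d\mu=:W(\ell,g)>0 .
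\end{equation}
By Lemma~\ref{lem:sign}, this dithered quantizer is faithful.

Now let $\mu$ have a density. We remove the dither while keeping (\ref{eq:W}) positive for all $\ell$ and $g$ at once.

Let $C$ be a compact convex subset of the interior of $\cK$, and choose $\delta>0$ with $C+B_{2\delta}\subset\cK$. For each unit vector $\be$, the open half-space
\[
H_\be=\{\bt:\be^T\bt>\max_{\bs\in C}\be^T\bs+\delta\}
\]
meets $\cK$ and so has positive measure. Since hyperplanes are null sets, $\int_{H_\be}\ell^2/L\,d\mu>0$. By Fatou's lemma this integral is lower semicontinuous in $(\be,\bc)$, so it is bounded below by some $w>0$. Every affine function $u$ therefore satisfies
\[
W(\ell,e^u)\ge w\,e^{\delta|\nabla u|}\max_Ce^u .
\]
On $C$, the gradient of $\ell e^u$ is at most a constant times $(1+|\nabla u|)\max_Ce^u$. Hence $\ell e^u$ has Lipschitz constant at most $A_CW(\ell,e^u)$ on $C$, with $A_C$ independent of $\ell$ and $u$. Integrating over $s$ in (\ref{eq:g}), we find that $\ell g$ has Lipschitz constant at most $A_CW(\ell,g)$ on $C$ for every $g\in\mathcal G$.

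Let $\varepsilon=1/(2D+2)$. The boundary of $\cK$ is null, and the interior is a countable union of such sets $C$. Partition the interior into countably many Borel pieces $U$, each contained in some $C$ and of diameter at most $\varepsilon/A_C$. As $\mu$ is nonatomic, each piece splits into parts $U_0,\dots,U_D$ with $\mu(U_i)=\int_Uh_i\,d\mu$. Let the region $I_i$ be the union of the parts $U_i$.

The function $\mathbf 1_{I_i}-h_i$ has integral zero on each piece, and $\ell g$ varies by at most $\varepsilon W(\ell,g)$ there. Summing over the pieces,
\[
\Bigl|\int(\mathbf 1_{I_i}-h_i)\,\ell g\,d\mu\Bigr|\le\varepsilon W(\ell,g).
\]
With (\ref{eq:W}), this gives $\sum_ic_i\int_{I_i}\ell g\,d\mu\ge W(\ell,g)/2>0$. Lemma~\ref{lem:sign} completes case (d).

\subsection{Compact Parameter Sets}

We use the following theorem of \cite{DWW}. Let $\nu$ be nonatomic, let $f_1,\dots,f_n\in L^1(\nu)$, and let $h_0,\dots,h_D$ be nonnegative measurable functions with sum one. Then there is a measurable partition $I_0,\dots,I_D$ with $\int_{I_i}f_k\,d\nu=\int h_if_k\,d\nu$ for all $i$ and $k$.

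Replacing $\Theta_0$ by its convex hull, we may assume that it is convex. Let $\bT^{(M)}$ be $\bT$ with its coordinates clipped to $[-M,M]$. The functions $h_i=(T_i^{(M)}+M)/(2MD)$ for $i=1,\dots,D$, and $h_0=1-\sum_{i\ge1}h_i$, define a dithered quantizer. As $M\to\infty$,
\[
2MD\,\bPsi'(\bth)=\Cov_\bth(\bT^{(M)},\bT)\to\Cov_\bth(\bT)
\]
uniformly on $\Theta_0$. Fix $M$ so that the symmetric part of $\bPsi'$ is uniformly positive definite on $\Theta_0$.

The functions $\partial p_\bth/\partial\theta_k$, for $\bth\in\Theta_0$ and $k=1,\dots,D$, form a compact subset of $L^1(\nu)$. Apply the theorem to a finite $\varepsilon$-net of this set. Passing to the resulting undithered quantizer changes each entry of $\bPsi'$ by at most $\varepsilon$ on $\Theta_0$. For small $\varepsilon$ the symmetric part stays positive definite, so the FIM is nonsingular. Integration along a segment gives
\[
(\bth-\bth')^T\bigl(\bPsi(\bth)-\bPsi(\bth')\bigr)>0
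\]
for distinct $\bth,\bth'\in\Theta_0$. Hence $\bPsi$ is injective on $\Theta_0$.

\end{document}
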